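Claude

*Autonomous unpublished manuscript*

Article

# A Short Convergence Proof for Proximal Linearized Iteratively Reweighted Algorithms

**Abstract:** Yeo and Kang showed that the proximal linearized iterative convex majorization–minimization method (PL-ICMM) converges to a critical point along a path of finite length. We give a short, self-contained proof of their theorem. The objective is coercive and has the Kurdyka–Łojasiewicz (KL) property at one cluster point. The proximal parameter exceeds half the Lipschitz constant of the linearized gradient, and the majorizers are tangent and have uniformly Lipschitz gradients along the iterates. One inequality between function values shows that each step is at most a constant times the distance to the next sublevel set, and the KL property makes these distances telescope. The proof needs no subdifferential sum or chain rule, no relative error condition and no concavity of the desingularizing function. Tangency is used as a fact in the original proof, and an example shows that the theorem fails without it.

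**Keywords:** iterative reweighted algorithm; majorization–minimization; nonconvex optimization; Kurdyka–Łojasiewicz property; error bound

**MSC:** 65K10; 65K05; 90C26

## 1. Introduction

This article concerns the minimization problem

$$\min_{x\in\mathbb R^n} F(x):=f(x)+p(x)+h(g(x)), \tag{1}$$

where $f$ and $h$ are smooth, $p$ and the coordinates of $g$ are convex, and $F$ is coercive. A typical instance is sparse regression with the objective $\frac12\|Ax-u\|^2+\mu\sum_i\log(1+|x_i|)$.

Iteratively reweighted algorithms replace $h$ by a convex majorizer at each step. Ochs et al. [1] unified them as the iterative convex majorization–minimization method (ICMM). Sun et al. [2] and Repetti and Wiaux [3] studied variants that also linearize the smooth term. Yeo and Kang [4] introduced the proximal linearized ICMM (PL-ICMM) for (1). Their main result ([4], Theorem 2) is that the iterates have finite length and converge to a critical point if $F$ has the Kurdyka–Łojasiewicz (KL) property at a cluster point.

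The proof in [4] verifies a sufficient decrease condition, a relative error condition and a continuity condition, with the help of subdifferential calculus from [1]. It then invokes the abstract theorem of Attouch, Bolte and Svaiter ([5], Theorem 2.9). The most condensed version of this route that we know is due to Lewis and Tian [6], who replace subgradients by slopes. Recently, Xu, Li and Pong [7] extended it to approximate subgradients. All of these convergence arguments bound a stationarity measure along the iterates and use a concave desingularizing function.

Another approach uses the fact that the KL inequality bounds the distances between sublevel sets. This goes back to the error bounds of Ioffe [8] and Azé and Corvellec [9]. Bolte, Daniilidis, Ley and Mazet ([10], Corollary 4 and Section 3.4) applied it to the exact proximal point algorithm, where each iterate is a projection of the previous one onto a sublevel set. Their argument is the closest precedent for ours. Distances to the limiting sublevel set also appear in the linear convergence analysis of Zhu et al. [11].

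Our observation is that a PL-ICMM step, although it only minimizes a model of $F$, is such a projection up to a constant factor. Under the conditions of Section 2.2, and near a cluster point $x^*$ with the KL property,

$$\|x^{k+1}-x^k\|\le C\operatorname{dist}\big(x^k,\{F\le F(x^{k+1})\}\big)\le 2C\big(\phi(r_k)-\phi(r_{k+1})\big),$$

where $r_k=F(x^k)-F(x^*)$ and $\phi$ is the desingularizing function. The right-hand side telescopes. The inequality behind the first estimate also gives descent, convergence of the values and criticality, so no separate arguments are needed for them. We are not aware of an earlier use of this argument for linearized or reweighted methods.

Section 2 fixes the definitions and the algorithm, and Section 3 contains the whole proof. Section 4 discusses the tangency condition and compares the proof with earlier ones. Section 5 concludes.

## 2. Background

### 2.1. Mathematical Preliminary

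All norms are Euclidean, and l.s.c. means lower semicontinuous. If $\nabla f$ is $L_f$-Lipschitz on $\mathbb R^n$, then

$$|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le \frac{L_f}{2}\|y-x\|^2\qquad\text{for all }x,y. \tag{2}$$

**Definition 1.** *Let $F(y)$ be finite. A vector $v$ is a regular subgradient of $F$ at $y$ if $F(z)\ge F(y)+\langle v,z-y\rangle+o(\|z-y\|)$ as $z\to y$. The limiting subdifferential $\partial F(y)$ consists of the limits of regular subgradients at points $y^j\to y$ with $F(y^j)\to F(y)$. The point $y$ is critical if $0\in\partial F(y)$.*

We use only one consequence of this definition, which is immediate. Say that $\psi$ *touches $F$ from below at $y$* if $\psi\le F$ near $y$ and $\psi(y)=F(y)$. If such a $\psi$ is differentiable at $y$, then $\nabla\psi(y)\in\partial F(y)$.

**Definition 2.** *Let $F(x^*)$ be finite. The function $F$ has the KL property at $x^*$ if there are $\rho,\eta>0$ and a continuous function $\phi:[0,\eta)\to[0,\infty)$, with $\phi(0)=0$ and $\phi'>0$ on $(0,\eta)$, such that*

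$$\phi'\big(F(y)-F(x^*)\big)\,\|v\|\ge1 \tag{3}$$

*whenever $\|y-x^*\|<\rho$, $\;0<F(y)-F(x^*)<\eta$ and $v\in\partial F(y)$.*

The usual definition also asks that $\phi$ be concave. The one printed in [4] asks that it be convex and positive on $(0,\eta)$, which gives $\phi'(s)\ge\phi(s)/s>0$. Definition 2 covers both.

### 2.2. Proximal Linearized Iterative Convex Majorization–Minimization Method

The function $h$ and its majorizers are defined on a convex set $Y\supseteq\operatorname{Im}(g)$, and their gradients are taken relative to $Y$. In [4] this domain is written $\operatorname{Im}(g)$, its convexity being implicit in that of the majorizers. We also allow a larger set, such as $\mathbb R^m_+$.

---

**Algorithm 1** PL-ICMM [4].

**Conditions**

- $f:\mathbb R^n\to\mathbb R$ has an $L_f$-Lipschitz gradient, and $\alpha>L_f/2$.
- $p:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, l.s.c. and convex.
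- $g:\mathbb R^n\to\mathbb R^m$ has convex coordinates.
- $h:Y\to\mathbb R$ has a locally Lipschitz gradient.
- $F$ is coercive.

**Initialization** Take $x^0$ with $F(x^0)<\infty$. For each $x$, take a convex function $h^x:Y\to\mathbb R\cup\{\infty\}$ that is nondecreasing in the coordinatewise order and satisfies $h^x\ge h$ on $\operatorname{Im}(g)$, with equality at $g(x)$.

**for** $k=0,1,2,\dots$

$$x^{k+1}=\arg\min_{z\in\mathbb R^n}\ \langle\nabla f(x^k),z-x^k\rangle+p(z)+h^{x^k}(g(z))+\frac\alpha2\|z-x^k\|^2. \tag{4}$$

---

The convergence analysis of [4] uses two further properties of the majorizers.

**Hypothesis 1** (uniform smoothness). *On some set $B$ containing all the points $g(x^j)$, the majorizers $h^{x^k}$ have Lipschitz gradients with a common constant.*

**Hypothesis 2** (tangency). *For every $k$, $\;\nabla h^{x^k}(g(x^k))=\nabla h(g(x^k))$.*

Hypothesis 1 is assumed in Section 3.2 of [4]. Hypothesis 2 is not listed there, but it is invoked as a fact in the proof of Proposition 5 of [4]. Section 4.1 shows that the theorem is false without it. We do not need the further assumptions of [4] that $f$ is convex, $h$ is nondecreasing and $F$ is definable.

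## 3. Convergence Analysis of the PL-ICMM

Let $\{x^k\}$ be generated by Algorithm 1 under Hypotheses 1 and 2. Put

$$d_k=\|x^{k+1}-x^k\|,\qquad a=\alpha-\frac{L_f}{2}>0,\qquad S=\{y:F(y)\le F(x^0)\}.$$

The set $S$ is compact, because $F$ is l.s.c. and coercive. Finite convex functions are locally Lipschitz, so $g$ has a Lipschitz constant $G$ on $S$. Let $H$ be a Lipschitz constant for $\nabla h$ on the compact convex hull of $g(S)$ and for every $\nabla h^{x^k}$ on $B$. Set $b=\alpha+HG^2$, so that $b\ge a$.

The first proposition contains everything we need to know about the algorithm. It is an analogue of the three-point inequality for proximal gradient steps ([12], Lemma 2.3). For related comparisons between a function and its model, see [13].

**Proposition 1** (comparison inequality). *All iterates lie in $S$, and for every $k$ and every $y\in S$,*

$$F(x^{k+1})+a\,d_k^2\le F(y)+b\,\|y-x^k\|\,\big(d_k+\|y-x^k\|\big). \tag{5}$$

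**Proof.** Fix $k$ and $y\in S$, and write

$$x=x^k,\quad x^+=x^{k+1},\quad d=d_k,\quad e=\|y-x\|,\quad q=h^{x},\quad w=\nabla q(g(x^+)).$$

For $0<s\le1$, let $z_s=x^++s(y-x^+)$. Since the $g_i$ are convex and $q$ is nondecreasing,

$$q(g(z_s))\le q\big(g(x^+)+s(g(y)-g(x^+))\big)=q(g(x^+))+s\langle w,g(y)-g(x^+)\rangle+o(s).$$

Compare the minimizer $x^+$ of (4) with $z_s$, use the convexity of $p$, divide by $s$ and let $s\downarrow0$. This gives

$$p(x^+)\le p(y)+\langle\nabla f(x)+\alpha(x^+-x),\,y-x^+\rangle+\langle w,g(y)-g(x^+)\rangle. \tag{6}$$

Applying (2) to the pairs $(x,x^+)$ and $(x,y)$ gives

$$f(x^+)\le f(y)+\langle\nabla f(x),x^+-y\rangle+\frac{L_f}{2}(d^2+e^2). \tag{7}$$

Majorization, the convexity of $q$ and the equality $q(g(x))=h(g(x))$ give

$$h(g(x^+))\le q(g(x^+))\le h(g(x))+\langle w,g(x^+)-g(x)\rangle. \tag{8}$$

Add (6)–(8), and use $\langle x^+-x,y-x^+\rangle\le de-d^2$ and $L_f/2<\alpha$. The result is

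$$F(x^+)+a\,d^2\le F(y)+\alpha\,e(d+e)+R, \tag{9}$$

where $R=\langle w,g(y)-g(x)\rangle-h(g(y))+h(g(x))$.

If $x\in S$, we may take $y=x$. Then $e=R=0$, and so $x^+\in S$. By induction, all iterates lie in $S$.

For general $y\in S$, the mean value theorem gives $R=\langle w-\nabla h(\xi),g(y)-g(x)\rangle$ for some $\xi$ on the segment from $g(x)$ to $g(y)$. By Hypotheses 1 and 2,

$$\|w-\nabla h(\xi)\|\le\|\nabla q(g(x^+))-\nabla q(g(x))\|+\|\nabla h(g(x))-\nabla h(\xi)\|\le HG(d+e).$$

Hence $R\le HG^2e(d+e)$, and (9) yields (5). □

Partial convergence follows by passing to the limit in (5).

**Proposition 2** (cluster points). *The sequence $\{x^k\}$ has a cluster point. Every cluster point $x^*$ is critical, and $F(x^k)\downarrow F(x^*)$.*

**Proof.** A cluster point $x^*\in S$ exists by compactness, and $F$ is bounded below on $S$. With $y=x^k$, (5) reads $F(x^{k+1})+ad_k^2\le F(x^k)$. Thus $F(x^k)$ decreases to a finite limit $\ell$, and $d_k\to0$. Along a subsequence converging to $x^*$, lower semicontinuity and (5) give

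$$F(x^*)\le\ell\le F(y)+b\|y-x^*\|^2$$

for $y\in S$. This also holds for $y\notin S$, since then $F(y)>F(x^0)\ge\ell$. Taking $y=x^*$ shows that $\ell=F(x^*)$. Therefore $\ell-b\|\cdot-x^*\|^2$ touches $F$ from below at $x^*$, and $0\in\partial F(x^*)$. □

The KL property enters only through the next lemma. It is a local form of the known error bound [8–10], with a factor 2 that lets us replace Ekeland's principle by one quadratic penalization. The device is familiar from the decrease principle of proximal analysis [14].

**Lemma 1** (distance to a sublevel set). *Let $F$ be any proper l.s.c. function with $F(x^*)=0$ that has the KL property at $x^*$ with data $\rho,\eta,\phi$. Let $0\le t\le F(x)<\eta$ and $\delta=\phi(F(x))-\phi(t)$. If $\|x-x^*\|+2\delta\le\rho$, then there is a point $y$ with $F(y)\le t$ and $\|y-x\|\le2\delta$.*

**Proof.** If $\delta=0$, take $y=x$. Otherwise, let $y$ minimize the l.s.c. coercive function

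$$\Phi(z)=\phi\big(\max\{F(z),t\}\big)+\frac{\|z-x\|^2}{4\delta}$$

over the closed set $\{z:F(z)\le F(x)\}$. From $\Phi(y)\le\Phi(x)=\phi(t)+\delta$ we get $\|y-x\|\le2\delta$, with strict inequality if $F(y)>t$.

Suppose that $F(y)>t$. Since $\phi'>0$, the function

$$\psi(z)=\phi^{-1}\Big(\Phi(y)-\frac{\|z-x\|^2}{4\delta}\Big)$$

is defined near $y$ and differentiable at $y$, and $\psi(y)=F(y)$. For $z$ near $y$ we have $F(z)>t$ by lower semicontinuity, and we claim that $\psi(z)\le F(z)$. If $F(z)\le F(x)$, this is the inequality $\Phi(y)\le\Phi(z)$. If $F(z)>F(x)$, it follows from $\phi(\psi(z))\le\Phi(y)\le\phi(F(x))$.

So $\psi$ touches $F$ from below at $y$, and $v=\nabla\psi(y)\in\partial F(y)$ satisfies

$$\phi'(F(y))\,\|v\|=\frac{\|y-x\|}{2\delta}<1.$$

As $\|y-x^*\|<\rho$ and $0<F(y)<\eta$, this contradicts (3). Hence $F(y)\le t$. □

We can now prove Theorem 2 of [4], together with a bound on the remaining length.

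**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1 under Hypotheses 1 and 2, and let $F$ have the KL property at a cluster point $x^*$. Then $x^k\to x^*$, the point $x^*$ is critical for $F$, and*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty.$$

*Moreover, with $c=4b/a$, we have $\sum_{j\ge k}d_j\le c\,\phi\big(F(x^k)-F(x^*)\big)$ for all large $k$.*

**Proof.** Subtracting a constant, we may assume that $F(x^*)=0$. By Proposition 2, $x^*$ is critical and $r_k:=F(x^k)\downarrow0$. For $k$ so large that $r_k<\eta$, set

$$V_k=\|x^k-x^*\|+c\,\phi(r_k).$$

Suppose that $V_k\le\rho$. Since $c\ge2$, Lemma 1 applies with $x=x^k$ and $t=r_{k+1}$. It gives a point $y$ with

$$F(y)\le F(x^{k+1}),\qquad e:=\|y-x^k\|\le2\big(\phi(r_k)-\phi(r_{k+1})\big).$$

Then $y\in S$, and (5) gives $a\,d_k^2\le b\,e(d_k+e)$. So either $d_k\le e$ or $a\,d_k^2\le2b\,e\,d_k$. In both cases,

$$d_k\le\frac{2b}{a}\,e\le c\big(\phi(r_k)-\phi(r_{k+1})\big). \tag{10}$$

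By the triangle inequality, $V_{k+1}\le V_k\le\rho$.

Since $x^*$ is a cluster point, a subsequence of $\{V_k\}$ tends to $0$. Hence $V_N\le\rho$ for some $N$, and by induction (10) and $V_{k+1}\le V_k$ hold for all $k\ge N$. It follows that $V_k\to0$, so $x^k\to x^*$. Summing (10) gives the bounds on the length. □

## 4. Discussion

### 4.1. The Tangency Condition

If $g(x^k)$ is an interior point of $\operatorname{Im}(g)$, Hypothesis 2 is automatic, because $h^{x^k}-h$ has a local minimum there. In the reweighted $\ell_1$ and least squares algorithms of [4], it holds by the definition of the weights. For general majorizers it can fail on the boundary.

**Example 1.** Let $n=m=1$, $f(x)=\frac12(x-1)^2$, $p=0$, $g(x)=|x|$, $Y=[0,\infty)$ and $h=0$. Take $h^0(u)=u$, and $h^x=0$ for $x\ne0$. Then $F=f$ is a coercive convex polynomial, and every assumption listed in [4] holds. From $x^0=0$, the subproblem (4) minimizes $-z+|z|+\frac\alpha2z^2$, whose solution is $0$. Thus $x^k=0$ for all $k$, although $F'(0)=-1$.

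Theorem 2 of [4] must therefore be read with the tangency that its proof uses. Theorem 1 proves it in that form.

### 4.2. Comparison with Earlier Proofs

Table 1 shows how four choices of $y$ in (5) replace the separate steps of the original proof.

**Table 1.** The steps of the two proofs.

| Step | Proof in [4] | Choice of $y$ in (5) |
|---|---|---|
| Descent and boundedness | Propositions 2–4 | $y=x^k$ |
| $F(x^k)\to F(x^*)$ | Proposition 6 | $y=x^*$ |
| Criticality | Proposition 5, calculus rules from [1], closedness of $\partial F$ | $y$ arbitrary |
| Finite length | Proposition 5 and Theorem 2.9 of [5] | $y$ from Lemma 1 |

The condensed framework of [6] shortens the abstract part of the usual route. To apply it to the PL-ICMM, one must still verify descent, a slope bound at the iterates and a continuity condition. One must also pass from limiting subgradients to slopes, and then use the concavity of $\phi$ to obtain and sum the two-step recursion

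$$d_k^2\le C\,d_{k-1}\big(\phi(r_k)-\phi(r_{k+1})\big).$$

Here Proposition 1 replaces the three verifications, and the single minimization in Lemma 1 gives the one-step bound (10) directly. The only outside tools are elementary calculus, compactness and basic facts about convex functions.

Two ingredients are standard and appear, for instance, in [5]. These are testing the subproblem at a cluster point and the induction that keeps the iterates near $x^*$. Proposition 1 uses exact solutions of (4), as does [4]. We do not claim that it covers the inexact methods treated in [5,7].

## 5. Conclusions

We derived the convergence theorem for the PL-ICMM from one comparison inequality and one elementary error bound. The result holds for a coercive objective with the KL property at a cluster point, for $\alpha>L_f/2$, and for majorizers that are tangent and uniformly smooth along the iterates. The proof also shows that $f$ need not be convex and that the desingularizing function need not be concave.

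## Abbreviations

| Abbreviation | Meaning |
|---|---|
| l.s.c. | Lower semicontinuous |
| KL | Kurdyka–Łojasiewicz |
| ICMM | Iterative convex majorization–minimization method |
| PL-ICMM | Proximal linearized ICMM |
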